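# Complexity control in learning non-uniformly hyperbolic dynamics from noisy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a deterministic system, or a Lipschitz function of its state, can be learned from $m$ noisy measurements of one bounded, stationary, ergodic orbit. The measurement noise is additive, iid and of any size, with known finite moments of all orders. For independent states and Gaussian noise, only logarithmic rates are possible. We give a regularized estimator, computable in polynomial time, and bound its error at the next state in probability, assuming neither uniform hyperbolicity nor mixing. The error is a negative power of $m$ for every $C^2$ interval map with non-flat critical points and every ergodic measure of positive entropy. The same holds in any dimension for smooth maps of finite multiplicity whose Lyapunov exponents are all positive, and for polynomial maps with no zero exponent. For a general $C^2$ map with no zero exponent, and Gaussian noise, the error falls faster than every power of $\log m$. An example shows that a polynomial rate can then be impossible, even for a $C^\infty$ map.

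**Keywords.** Complexity control; learning dynamics; errors in variables; regularization; Lyapunov exponents.

## 1. Introduction

How well can a dynamical system be learned if its states are seen only through a noisy instrument? Jalnapurkar (2006) explains how regularization controls complexity when a static map is learned from iid data. He lists the learning of dynamics from noisy input and output signals as a direction for further work, and that is the problem we take up. We begin with an informal account of the difficulty and of our results.

### 1.1 *Noise in the outputs vs. noise in the states*

Noise in the outputs of a function can be averaged away. Noise in its inputs does more harm, because it hides the place at which the function was evaluated. With iid inputs and Gaussian measurement noise, the best rate for a function of finite smoothness is a negative power of $\log m$ (Fan & Truong 1993).

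When the inputs are successive states of a deterministic system, each measurement carries information about its neighbours. One might therefore remove the noise first and learn afterwards. This works for expansive systems with small bounded noise. For Gaussian noise, however, the states of many chaotic systems cannot be recovered even when the map is known (Lalley 1999; Lalley & Nobel 2006). Lalley and Nobel ask whether estimation remains possible when noise removal is not.

There is a second difficulty. The usual models of chaos, such as unimodal maps and Hénon attractors, are not uniformly hyperbolic. They separate nearby orbits only on average, and their critical points and tangencies bring distinct orbits arbitrarily close together.

### 1.2 *What non-zero Lyapunov exponents make possible*

Separation on average turns out to be enough for large classes of systems. We assume that the orbit is bounded, stationary and ergodic, and that the noise has known finite moments. The target is the map itself or any Lipschitz output, and the error is measured in probability at the next state. One estimator achieves all of the following (theorem 1).

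- The error is at most $m^{-c}$ for smooth maps of finite multiplicity whose exponents are all positive. This includes every $C^2$ interval map with non-flat critical points, with any ergodic measure of positive entropy.
- The error is at most $m^{-c}$ for polynomial maps with no zero exponent. This includes every Hénon map, with any ergodic measure of positive entropy. The map is then a parametric object, and the content of the result is that arbitrary Lipschitz outputs can be learned.
- For Gaussian noise and no zero exponent, the error is at most $m^{-c/\log\log m}$ if the map is analytic on a cube containing the orbit. It is smaller than every power of $\log m$ if the map is $C^2$.

The constant $c>0$ depends on the system and the noise, and we do not determine its best value. Some condition beyond smoothness is needed for a polynomial rate. Theorem 2 gives a $C^\infty$ interval map with a positive exponent for which no estimator learns all Lipschitz outputs at the rate $\exp[-(\log\log m)^7]$ in Gaussian noise.

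Our method never estimates a state. Averages of polynomials in the hidden states can be estimated without bias. We look for a non-negative polynomial weight that is concentrated where the state is near a given point, and we average the outputs with this weight. A polynomial in one state needs a very high degree for this purpose, and high degrees amplify the noise. In the first two cases above, a polynomial of *bounded* degree in each of $2L+1$ successive states can resolve distances that are exponentially small in $L$.

### 1.3 *An outline of this paper*

In §2 we formulate the problem. In §3 we define the estimator and reduce its analysis to the existence of certain polynomials. We construct these for two families of systems, and then give the counterexample. Some remaining questions are described in §4.

Earlier work is surveyed by McGoff *et al* (2015b). Blanke *et al* (2003) apply deconvolution to noisy dynamical systems. McGoff *et al* (2015a) prove consistency of maximum likelihood for certain families, including Axiom A families. McGoff & Nobel (2020) show that least-squares fitting of orbits is consistent for families of zero entropy and can fail otherwise. We know of no earlier polynomial rate for the nonparametric problem in the non-uniformly hyperbolic setting.

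Several of our tools are classical. Choosing a weight by minimizing its spread is the idea of Backus & Gilbert (1968). Unbiased correction of polynomials is standard in measurement-error models (Stefanski 1989). The polynomials of §3.2 are modelled on the Bezoutian in Kronecker's interpolation formula. Lemma 4 is a semicontinuity argument of the kind used by Furman (1997).

## 2. Formulating the learning problem

Let $Q=[-1,1]^d$, let $\mathcal X\subset Q$ be a Borel set, and let $T:\mathcal X\to\mathcal X$ be a Borel map with an ergodic invariant probability measure $\mu$. The states form the stationary ergodic process $(X_t)_{t\in\mathbb Z}$ with $X_t\sim\mu$ and $X_{t+1}=T(X_t)$. We assume throughout that there is a Borel function $r:\mathcal X\to(0,1]$, with $\log r\in L^1(\mu)$, such that for almost every $a$,

$$|T(x)-T(a)|\le |x-a|/r(a)\quad\text{if } x\in\mathcal X,\ |x-a|\le r(a). \tag{1}$$

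This is automatic for Lipschitz maps, and it also permits discontinuities.

The target is a Borel function $f:\mathcal X\to[-1,1]$ for which

$$\mathrm{Lip}_f(y):=\sup_{x\ne y}|f(x)-f(y)|/|x-y|$$

is finite almost everywhere. We observe

$$Y_t=X_t+\xi_t,\qquad V_t=f(X_t)+\zeta_t,\qquad t=1,\dots,m.$$

The $\xi_t$ are iid with finite moments of all orders. The $\zeta_t$ are iid with mean zero and finite variance. The sequences $X,\xi,\zeta$ are independent. By *Gaussian noise* we mean $\xi_t\sim N(0,\sigma^2I)$.

By (1), each coordinate of $T$ is an allowed target, and in that case the $V_t$ will not be needed. The learner knows the moments of $\xi_t$, but not $\mathcal X$, $T$ or $\mu$.

We judge an estimate $\hat f$ by its error at a test point $X^*$. With no further assumption, we may take $X^*=X_{m+1}$. We may also take $X^*$ to be an independent draw from $\mu$, provided that there are $C,\beta>0$ with

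$$E\Big|\frac1n\sum_{t=1}^n\varphi(X_t)-\int\varphi\,d\mu\Big|\le Cn^{-\beta} \tag{2}$$

for all $n$ and all 1-Lipschitz $\varphi$. Our upper bounds hold for both choices. We write *w.h.p.* for "with probability tending to one". Constants $c,C$ may depend on the system and the noise, and may change from line to line.

*Expanding systems of finite type:* We use this name when the following three conditions hold.

(E1) There are $N\in\mathbb N$, $c>0$ and Borel maps $z_1,\dots,z_N:\mathcal X\to Q$ such that
$$|T(x)-y|\ge c\min_i|x-z_i(y)|^N\quad\text{for all }x,y\in\mathcal X.$$

(E2) The function $r$ can be chosen so that, in the situation of (1), we also have $|T(x)-T(a)|\ge r(a)|x-a|$.

(E3) For some $n$ we have $\int\log\kappa_n\,d\mu<0$, where
$$\kappa_n(a):=\limsup_{x\to a}|x-a|/|T^nx-T^na|,$$
and $\kappa_n(a)=0$ at isolated points of $\mathcal X$.

The first condition bounds the number of preimages and the flatness of critical points. For a smooth map of a manifold, the third says that all Lyapunov exponents are positive. Examples are given in §3.1.

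*Hyperbolic measures:* We call $T$ a $C^2$ map, or an analytic map, if it is the restriction of such a map from a neighbourhood of $Q$ to $\mathbb R^d$. We then put $J=T'$.

We call $T$ *algebraic* if there is a polynomial map $G:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ such that $G(x,Tx)=0$ on $\mathcal X$ and $\log|\Delta|\in L^1(\mu)$, where $\Delta(a):=\det\partial_2G(a,Ta)$. We then put $J=-(\partial_2G)^{-1}\partial_1G$, evaluated at $(a,Ta)$. Every polynomial map is algebraic, with $G(x,y)=y-T(x)$.

Let $J_n(a)=J(T^{n-1}a)\cdots J(a)$. The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d\ge-\infty$ satisfy

$$S_i:=\lambda_1+\dots+\lambda_i=\inf_n\frac1n\int\log\|\wedge^iJ_n\|\,d\mu=\lim_n\frac1n\log\|\wedge^iJ_n\|\quad\text{a.e.} \tag{3}$$

(Ruelle 1979), and we put $S_0=0$. The measure is *hyperbolic* if no exponent is zero. For $C^1$ maps, the entropy is at most the sum of the positive exponents (Ruelle 1978). Hence positive entropy implies hyperbolicity for interval maps and for planar diffeomorphisms.

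## 3. Complexity control via regularization

The operator $P\mapsto E\,P(\cdot+\xi_0)$ on polynomials differs from the identity by an operator that lowers degrees, so it is invertible. Thus for each $\alpha\in\mathbb N^d$ there is a polynomial $H_\alpha$ with $E\,H_\alpha(x+\xi_0)=x^\alpha$.

Write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative, and it dominates the supremum on the cube. We measure the amplification of noise at degree $i$ by

$$K(i):=\max_{|\alpha|\le i}\big\|E\,H_\alpha(\cdot+\xi_0)^2\big\|_1^{1/2}.$$

The sequence $K$ is non-decreasing, and $K(0)=1$.

Let $\ell=\lfloor(\log_2m)/(32d)\rfloor$, with $m$ so large that $\ell\ge1$. Our space $\mathcal H$ consists of the polynomials of total degree at most $\ell$ in $(x_{-\ell},\dots,x_\ell)\in(\mathbb R^d)^{2\ell+1}$. Its dimension is at most $2^{4d\ell}\le m^{1/8}$. For $p=\sum_\alpha p_\alpha\prod_sx_s^{\alpha_s}$ we define

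$$\|p\|_{\mathcal H}^2=\sum_\alpha K_\alpha^2p_\alpha^2,\qquad K_\alpha:=\prod_{s:\,\alpha_s\ne0}K(2|\alpha_s|+2).$$

This is our complexity penalty. It charges each monomial for the noise that it introduces.

Put $\mathbf X_t=(X_{t-\ell},\dots,X_{t+\ell})$, and define $\mathbf Y_t$ likewise. For a function $g$ on $\mathcal X$, consider the quadratic form

$$M_g(p):=\frac1{m-2\ell}\sum_{t=\ell+1}^{m-\ell}g(X_t)\,p(\mathbf X_t)^2 .$$

We need it for $g=1$, for $g=f$, and for $g=g_y$, where $g_y(x)=|x-y|^2$.

For a polynomial $P$, let $P^\sharp$ be obtained by replacing each monomial $\prod_sx_s^{\alpha_s}$ with $\prod_sH_{\alpha_s}(x_s)$. Given the orbit, $P^\sharp(\mathbf Y_t)$ is unbiased for $P(\mathbf X_t)$. For polynomial $g$, we define $\hat M_g(p)$ by averaging $(g(x_0)p^2)^\sharp(\mathbf Y_t)$ over the same times. We define $\hat M_f(p)$ by averaging $V_t\,(p^2)^\sharp(\mathbf Y_t)$. If $f$ is the $i$th coordinate of $T$, we average $(x_{1,i}\,p^2)^\sharp(\mathbf Y_t)$ instead.

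The learning algorithm is as follows. Put $\gamma=m^{-1/4}$. For $y\in Q$, let $p_y$ attain

$$h(y)^2:=\min\big\{\hat M_{g_y}(p)+2\gamma\|p\|_{\mathcal H}^2:\ p\in\mathcal H,\ \hat M_1(p)=1\big\}, \tag{4}$$

and set

$$\hat f(y):=\hat M_f(p_y).$$

The polynomial $p=1$ satisfies the constraint. If the form being minimized is not positive definite, we set $\hat f(y)=0$ and $h(y)=\infty$. Otherwise (4) is a generalized eigenvalue problem of order at most $m^{1/8}$, so $\hat f(y)$ can be computed in time polynomial in $m$.

*Bounding the sample error:* Let $\mathcal G$ be the event that

$$|\hat M_g(p)-M_g(p)|\le\gamma\|p\|_{\mathcal H}^2\quad\text{for all }p\in\mathcal H\text{ and all }g\in\{1,f\}\cup\{g_y:y\in Q\}.$$

**Lemma 1.** *The event $\mathcal G$ has probability at least $1-Cm^{-1/4}\log m$.*

*Proof.* Condition on the orbit. Let $g$ be $1$, $f$, a coordinate, or the square of a coordinate. Write $\hat M_g$ as a matrix in the orthonormal basis $x^\alpha/K_\alpha$, and consider one summand of its $(\alpha,\alpha')$ entry.

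By independence, the second moment of this summand factors over the times in the window. A time $s$ at which $\alpha_s$ or $\alpha'_s$ is non-zero contributes at most $K(2\max(|\alpha_s|,|\alpha'_s|)+2)^2$. This is cancelled by the normalization $K_\alpha^2K_{\alpha'}^2$. The other times together contribute at most $K(2)^2$, and $V_t$ contributes at most $1+E\zeta_0^2$. So the second moment is at most $C$.

Summands more than $2\ell$ apart are independent, so each entry has variance at most $C\ell/m$. The expected squared Frobenius norm of $\hat M_g-M_g$ is therefore at most $C\ell m^{-3/4}$. By Markov's inequality, all $2d+2$ operator norms are at most $\gamma/(4d)$, except with probability $C\ell m^{-1/4}$. Finally, $g_y$ is a combination of these functions whose coefficients have absolute sum at most $4d$. ■

The next lemma shows that the observable number $h(y)$ controls the error, whatever the dynamics.

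**Lemma 2.** *On $\mathcal G$, every $y\in\mathcal X$ with $h(y)\le1$ satisfies*

$$|\hat f(y)-f(y)|\le 2\,(1+\mathrm{Lip}_f(y))\,h(y).$$

*Proof.* On $\mathcal G$, the form in (4) dominates $M_{g_y}(p)+\gamma\|p\|^2_{\mathcal H}$, and in particular it is positive definite. Write $h=h(y)$ and evaluate all forms at $p_y$. Then $M_{g_y}\le h^2$ and $\gamma\|p_y\|_{\mathcal H}^2\le h^2$. Hence $|M_1-1|\le h^2$ and $|\hat f(y)-M_f|\le h^2$. By the Cauchy–Schwarz inequality,

$$|M_f-f(y)M_1|\le \mathrm{Lip}_f(y)\,(M_1M_{g_y})^{1/2}\le\sqrt2\,\mathrm{Lip}_f(y)\,h .$$

Since $|f(y)|\le1$, adding the three errors proves the lemma. ■

*Bounding the approximation error:* We must show that $\mathcal H$ contains a concentrated weight of moderate norm. An *orbit segment* is a sequence $x=(x_{-L},\dots,x_L)$ in $\mathcal X$ with $x_{t+1}=T(x_t)$. For $b,b'>0$, a polynomial $p$ in these variables is a *$(b,b')$-peak* at the orbit segment $a$ if, for every orbit segment $x$,

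$$|p(x)|\le e^{-bL}\quad\text{when } |x_0-a_0|\ge e^{-bL}, \tag{5}$$

$$p(x)\ge 1/2\quad\text{when } \max_t|x_t-a_t|\le e^{-b'L}. \tag{6}$$

**Lemma 3.** *Given $b,b'$, there are an integer $j$ and a number $\varepsilon_0>0$ with the following property. Let $L=L(m)\to\infty$ with $L\le\varepsilon_0\log m$. Suppose that w.h.p. the segment $(X_{-L},\dots,X_L)$ has a $(b,b')$-peak $p$ with*

$$p^j\in\mathcal H,\qquad\|p^j\|_{\mathcal H}\le m^{1/16}. \tag{7}$$

*Then $h(X^*)\le2e^{-bL}$ w.h.p.*

*Proof.* Let $a$ be the segment centred at $X^*$. For an independent test point, we take it from an independent copy of the process. By stationarity, $a$ has a peak $p$ satisfying (7) w.h.p.

By the ergodic theorem there is $C_1$ such that $\prod_{t=-L}^{L-1}r(a_t)\ge e^{-C_1L}$ w.h.p. Put $\rho=e^{-(b'+C_1)L}$. If $|x_{-L}-a_{-L}|\le\rho$, induction using (1) gives

$$|x_t-a_t|\le e^{-b'L}\prod_{s=t}^{L-1}r(a_s),\qquad -L\le t\le L,$$

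and so $p(x)\ge1/2$.

Partition $Q$ into $\mathcal N\le(C/\rho)^d$ cells of diameter at most $\rho/2$. Put $C_2=d(b'+C_1)+2$, so that $e^L\mathcal N=o(e^{C_2L})$. Choose $j$ with $2jb>C_2+2b$. Choose $\varepsilon_0$ so small that $(C_2+2b)\varepsilon_0<1/8$ and $L\le\ell$ for large $m$.

We claim that w.h.p. at least $me^{-L}/(3\mathcal N)$ of the states $X_1,\dots,X_{m-L}$ lie within $\rho$ of $a_{-L}$.

Suppose first that $X^*=X_{m+1}$. Put $i=\lceil me^{-L}/\mathcal N\rceil$. Call a time $t$ deficient if fewer than $i$ of the preceding $m-L$ states share the cell of $X_t$. Among any $m-L$ consecutive times, only the first $i$ visits to each cell can be deficient. By stationarity, a given time is deficient with probability at most $i\mathcal N/(m-L)$, which tends to zero. Taking $t=m+1-L$ proves the claim.

Suppose next that $X^*$ is independent. With probability at least $1-e^{-L}$, the cell of $a_{-L}$ has measure at least $e^{-L}/\mathcal N$. Take a $(2/\rho)$-Lipschitz function lying between the indicator of this cell and that of the $\rho$-ball about $a_{-L}$. By (2), its empirical mean has expected error at most $C\rho^{-1}m^{-\beta}$. This is $o(e^{-L}/\mathcal N)$ if $\varepsilon_0$ is small enough, and the claim follows by Markov's inequality.

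All but at most $2\ell$ of these states have the form $X_{t-L}$ with $\ell<t\le m-\ell$. Hence, w.h.p.,

$$W:=M_1(p^j)\ge4^{-j}e^{-L}/(4\mathcal N)\ge e^{-C_2L}.$$

For $y=a_0=X^*$, (5) gives $M_{g_y}(p^j)\le e^{-2bL}W+4d\,e^{-2jbL}$. By (7), $\gamma\|p^j\|_{\mathcal H}^2\le m^{-1/8}$. On $\mathcal G$, using a multiple of $p^j$ in (4) therefore gives

$$h(y)^2\le\frac{e^{-2bL}W+4d\,e^{-2jbL}+3m^{-1/8}}{W-m^{-1/8}}=(1+o(1))\,e^{-2bL}.\qquad■$$

*Getting the right complexity and the rate:* Say that a polynomial has *size at most $s$* if its total degree is at most $s$ and $\|p\|_1\le e^s$. The following proposition is the main step. It is proved in §3.1 and §3.2.

**Proposition 1.** *In each case below there are $b,b',C>0$ such that, w.h.p. as $L\to\infty$, the segment $(X_{-L},\dots,X_L)$ has a $(b,b')$-peak of the stated kind.*

*(a) If the system is expanding of finite type, or if $T$ is algebraic and $\mu$ is hyperbolic, the peak has size at most $CL$ and degree at most $C$ in each $x_t$.*

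*(b) If $T$ is analytic and $\mu$ is hyperbolic, the peak has size at most $CL$.*

*(c) If $T$ is $C^2$ and $\mu$ is hyperbolic, the peak has size at most $e^{\varepsilon L}$, for any fixed $\varepsilon>0$. The constants $b,b'$ do not depend on $\varepsilon$.*

It remains to see how large $L$ can be in (7). If $p$ has size at most $s$, then $p^j$ has size at most $js$. In case (a) this gives

$$\log\|p^j\|_{\mathcal H}\le jCL\,[1+\log K(2jC+2)].$$

So (7) holds with $L=\lfloor c\log m\rfloor$ for small $c$.

For Gaussian noise the $H_\alpha$ are products of scaled Hermite polynomials. In one dimension,

$$E\,H_i(x+\xi_0)^2=\sum_{k\le i}\binom ik^2x^{2(i-k)}\sigma^{2k}k!,$$

and it follows in any dimension that $K(i)\le(1+\sigma\sqrt i)^i$. A polynomial in $\mathcal H$ of size at most $s$, where $s\ge2$, therefore has norm at most $e^{Cs\log s}$. In case (b) we can take $L=\lfloor c\log m/\log\log m\rfloor$. In case (c) we can take $L=\lfloor(\log\log m)/(2\varepsilon)\rfloor$, because the size is then at most $\sqrt{\log m}$.

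The law of $\mathrm{Lip}_f(X^*)$ does not depend on $m$. Lemmas 1–3 thus give our main result.

**Theorem 1.** *In the setting of §2, let $X^*=X_{m+1}$, or let $X^*$ be an independent draw from $\mu$ and assume (2). The estimator defined by (4) satisfies*

$$\Pr\{|\hat f(X^*)-f(X^*)|>\varepsilon_m\}\to0$$

*in each of the following cases, where $c>0$ depends on the system and the measurement noise.*

*(a) The system is expanding of finite type, or $T$ is algebraic and $\mu$ is hyperbolic, and $\varepsilon_m=m^{-c}$.*

*(b) The noise is Gaussian, $T$ is analytic, $\mu$ is hyperbolic, and $\varepsilon_m=m^{-c/\log\log m}$.*

*(c) The noise is Gaussian, $T$ is $C^2$, $\mu$ is hyperbolic, and $\varepsilon_m=(\log m)^{-A}$ for any fixed $A$.*

The numbers $L$ and $j$ occur only in the analysis. The penalty in (4) finds a suitable complexity without being told which case holds.

We need two preparations for the proof of proposition 1. First, suppose that $p$ has size at most $CL$ and that

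$$p(a)=1,\qquad |p(x)|\,|x_0-a_0|\le e^{-2bL}\quad\text{for every orbit segment }x. \tag{8}$$

Then (5) holds. Also $|p(x)-1|\le CLe^{CL}\max_t|x_t-a_t|$, so (6) holds for large $L$ with $b'=C+1$.

Second, both constructions use a power of the polynomial

$$w(x,a):=1-|x-a|^2/(4d).$$

On $Q\times Q$ it takes values in $[0,1]$, and $\|w(\cdot,a)\|_1\le2$. The next lemma will show that a fixed power suffices, although our bounds are not uniform in $a$.

**Lemma 4.** *For integers $\nu\ge0$ and $n\ge1$, let $\Theta_{\nu,n}\ge0$ be measurable functions on $\mathcal X$, non-increasing in $\nu$. Suppose that $\log^+\Theta_{0,1}\in L^1(\mu)$ and that*

$$\Theta_{\nu,n+n'}(a)\le\Theta_{\nu,n}(a)\,\Theta_{\nu,n'}(T^na).$$

*If $\int\log(\lim_\nu\Theta_{\nu,n})\,d\mu<ns$ for some $n$, then for all large $\nu$ we have $e^{-sL}\Theta_{\nu,L}\to0$ almost everywhere as $L\to\infty$.*

*Proof.* By monotone convergence, $\int\log\Theta_{\nu,n}\,d\mu<ns$ for large $\nu$. By the subadditive ergodic theorem (Kingman 1973), $L^{-1}\log\Theta_{\nu,L}$ converges almost everywhere to $\inf_{n'}(1/n')\int\log\Theta_{\nu,n'}\,d\mu$. This is less than $s$. ■

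The functions $\Theta$ below are suprema of jointly Borel functions, so they are measurable for the completion of $\mu$.

### 3.1 *Expanding systems of finite type*

The idea is to remove the unwanted preimages one step at a time.

**Lemma 5.** *Assume (E1) and (E2). There is a function $R\ge1$ with $\log R\in L^1(\mu)$ such that, for almost every $a$, some polynomial $q_a$ of degree at most $2N^2$, with coefficients Borel in $a$, satisfies*

$$q_a(a)=1,\qquad\|q_a\|_1\le R(a),\qquad |q_a(x)|\,|x-a|\le R(a)\,|Tx-Ta|\quad(x\in\mathcal X).$$

*Proof.* Write $r=r(a)$, $z_i=z_i(Ta)$ and $A=(16d/r^2)^{N^2}$. Put

$$q_a(x)=\prod_{i:\ |z_i-a|\ge r/2}\left(\frac{|x-z_i|^2}{|a-z_i|^2}\right)^{N}.$$

Then $q_a(a)=1$ and $\|q_a\|_1\le A$. If $|x-a|\le r$, (E2) gives the last inequality with the constant $A/r$.

If $|x-a|>r$, let $z$ be the $z_i$ nearest to $x$. Either $z$ occurs in the product, or $|x-z|>r/2$. In both cases $|q_a(x)|\le A\,(2|x-z|/r)^{2N}$. By (E1), $|x-z|^{2N}\le C|Tx-Ta|$. So we may take $R=(C/r)^C$. ■

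For orbits $x_t=T^tx_0$ and $a_t=T^ta_0$, define

$$p_n(x)=\prod_{t=0}^{n-1}w(x_t,a_t)^\nu\,q_{a_t}(x_t).$$

Let $\Theta_{\nu,n}(a_0)$ be the least constant such that

$$|p_n(x)|\,|x_0-a_0|\le\Theta_{\nu,n}(a_0)\,|x_n-a_n|\quad\text{for all }x_0\in\mathcal X.$$

These constants are submultiplicative and non-increasing in $\nu$. By lemma 5 they are at most $\prod_{t<n}R(a_t)$.

On the set $|x_0-a_0|\ge\delta$, this bound improves by the factor $(1-\delta^2/4d)^\nu$. As $x_0\to a_0$, (1) shows that each $q_{a_t}(x_t)$ tends to $1$. Hence $\lim_\nu\Theta_{\nu,n}\le\kappa_n$.

By (E3) and lemma 4, there are $b>0$ and a fixed $\nu$ such that $\Theta_{\nu,L}(X_0)\le e^{-3bL}$ w.h.p. Since $|x_L-a_L|\le2\sqrt d$, the polynomial $p_L$ then satisfies (8) for large $L$. Its degree in each $x_t$ is at most $2\nu+2N^2$. By the ergodic theorem, w.h.p.

$$\log\|p_L\|_1\le L\nu\log2+\sum_{t=0}^{L-1}\log R(a_t)\le CL .$$

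This proves proposition 1(a) for expanding systems of finite type. We now give two classes of examples.

*Interval maps:* Let $T$ be a $C^2$ map of $[-1,1]$ into itself, with a finite critical set $\mathcal C$. Suppose that the critical points are non-flat, in the sense that $|T'(x)|\ge c\,\mathrm{dist}(x,\mathcal C)^{k}$ for some $k$.

The set $\mathcal C$ cuts the interval into closed pieces on which $T$ is strictly monotone. Let $z_i(y)$ minimize $|T(\cdot)-y|$ on the $i$th piece. For $x$ in that piece,

$$|Tx-y|\ge|Tx-Tz_i(y)|\ge c\,|x-z_i(y)|^{k+1},$$

which gives (E1). If $\mu$ has positive entropy, then $\int\log|T'|\,d\mu>0$, which is (E3). Since $\log|T'|$ is bounded above, it is then integrable, and (E2) holds with $r=c|T'|$.

*Maps of manifolds:* Let $\mathcal X\subset Q$ be a compact $C^\infty$ manifold without boundary. Let $T$ be $C^\infty$ and of *finite multiplicity*, meaning that its local algebra at every point is finite dimensional. Such maps form a residual subset of $C^\infty(\mathcal X,\mathcal X)$. By the Malgrange preparation theorem, the smooth germs at a point form a finitely generated module, through $T$, over the smooth germs at its image. Both facts are in Golubitsky & Guillemin (1973, chapters IV and VII).

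By the Cayley–Hamilton theorem, each coordinate $x^{(i)}$ therefore satisfies, locally, a monic polynomial equation $P_i(x^{(i)};Tx)=0$ of some degree $k$. Its coefficients are smooth functions of $Tx$, which we extend to all of $\mathcal X$. Then $|P_i(x^{(i)};y)|\le C|Tx-y|$. So $x^{(i)}$ is within $(C|Tx-y|)^{1/k}$ of the real part of a root of $P_i(\cdot\,;y)$. We form points from these real parts and project them onto $Q$. A finite cover of $\mathcal X$ then gives (E1).

Here $\kappa_n$ is the norm of the inverse of the derivative of $T^n$ along $\mathcal X$, so (E3) holds if all exponents on $\mathcal X$ are positive. In that case $\log|\det T'|$ is integrable, and hence so is $\log\|(T')^{-1}\|$. Thus (E2) holds with $r=c/\|(T')^{-1}\|$.

### 3.2 *Hyperbolic measures*

An invertible map has no unwanted preimages to remove. The troublesome orbits are now those that leave the reference orbit and later return to it. We suppress all of them at once with a determinant.

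For orbit segments $x$ and $a$, put $u_t=x_t-a_t$. We first find scalars $q_t$ and matrices $B_t$ such that, exactly,

$$q_t\,u_{t+1}=B_t\,u_t. \tag{9}$$

If $T$ is $C^2$, take $q_t=1$ and $B_t=\int_0^1T'(a_t+su_t)\,ds$. If $T$ is algebraic, put

$$G_i=\int_0^1\partial_iG(a_t+su_t,\ a_{t+1}+su_{t+1})\,ds,\qquad i=1,2.$$

Then $G_1u_t+G_2u_{t+1}=0$, and we take

$$q_t=\det G_2/\Delta(a_t),\qquad B_t=-\mathrm{adj}(G_2)\,G_1/\Delta(a_t).$$

These are polynomials of bounded degree in $(x_t,x_{t+1})$, with coefficients at most $C/|\Delta(a_t)|$.

In both cases, $|q_t|$ and $\|B_t\|$ are at most $R(a_t)$ for some $R\ge1$ with $\log R\in L^1(\mu)$. When $x_t=a_t$ we have $q_t=1$ and $B_t=J(a_t)$. By (1), these are also their limits as $x_t\to a_t$.

Define

$$\Theta^i_{\nu,n}(a_0)=\sup_{x_0\in\mathcal X}\ \|\wedge^i(B_{n-1}\cdots B_0)\|\prod_{t=0}^{n-1}w(x_t,a_t)^\nu\max(1,|q_t|).$$

These functions are submultiplicative. As in §3.1, they decrease to $\|\wedge^iJ_n(a_0)\|$ as $\nu\to\infty$. By (3), lemma 4 applies to them for every $s>S_i$.

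Let $k$ be the number of positive exponents, and fix a finite $\chi$ with $0<\chi\le\min_i|\lambda_i|$. Then $S_k\ge0$ and $S_{k\pm1}\le S_k-\chi$. Terms of exterior degree $-1$ or $d+1$ are to be omitted below.

Let $B^-=B_{-1}\cdots B_{-L}$ and $B^+=B_{L-1}\cdots B_0$. Let $q^\pm$ and $w^\pm$ be the products of the $q_t$ and of the $w(x_t,a_t)^\nu$ over the same ranges. Put $Z=\|\wedge^kJ_{2L}(a_{-L})\|$. Choose unit vectors $e,e'\in\wedge^k\mathbb R^d$ with $\langle e',\wedge^kJ_{2L}(a_{-L})\,e\rangle=Z$, and define

$$p(x)=Z^{-1}\,w^-w^+\,q^-\,\big\langle e',\ \wedge^k(B^+B^-)\,e\big\rangle. \tag{10}$$

Clearly $p(a)=1$.

**Lemma 6.** *Let $a=(X_{-L},\dots,X_L)$. For a sufficiently large fixed $\nu$, w.h.p. every orbit segment $x$ satisfies*

$$|p(x)|\,|x_0-a_0|\le4\sqrt d\,e^{-\chi L/2}.$$

*Proof.* Let $\iota_u$ be the adjoint of $\omega\mapsto u\wedge\omega$. Both operators have norm at most $|u|$, and

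$$\iota_u(u\wedge\omega)+u\wedge\iota_u\omega=|u|^2\omega .$$

Taking the inner product with $\phi\in\wedge^k\mathbb R^d$ gives

$$|u|\,|\langle\phi,\omega\rangle|\le|\phi|\,|u\wedge\omega|+|\iota_u\phi|\,|\omega|. \tag{11}$$

We use this with $u=u_0$, $\omega=(\wedge^kB^-)e$ and $\phi=(\wedge^kB^+)^{\mathsf T}e'$.

By (9), $q^-u_0=B^-u_{-L}$. Hence $q^-u_0\wedge\omega=(\wedge^{k+1}B^-)(u_{-L}\wedge e)$, and

$$|q^-|\,|u_0\wedge\omega|\le2\sqrt d\,\|\wedge^{k+1}B^-\|.$$

Also $B^+u_0=q^+u_L$. For every $\psi\in\wedge^{k-1}\mathbb R^d$ we thus have

$$\langle\iota_{u_0}\phi,\psi\rangle=q^+\langle e',\ u_L\wedge(\wedge^{k-1}B^+)\psi\rangle ,$$

and so

$$|\iota_{u_0}\phi|\le2\sqrt d\,|q^+|\,\|\wedge^{k-1}B^+\|.$$

Substituting these bounds into (11) yields

$$|p(x)|\,|u_0|\le\frac{2\sqrt d}{Z}\Big[\Theta^{k+1}_{\nu,L}(a_{-L})\,\Theta^k_{\nu,L}(a_0)+\Theta^k_{\nu,L}(a_{-L})\,\Theta^{k-1}_{\nu,L}(a_0)\Big].$$

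Fix $\nu$ large. By lemma 4 and stationarity, w.h.p. the factors $\Theta^k$ are at most $e^{(S_k+\chi/8)L}$, and the factors $\Theta^{k\pm1}$ are at most $e^{(S_k-7\chi/8)L}$. By (3), $Z\ge e^{(2S_k-\chi/4)L}$ w.h.p. The lemma follows. ■

Along the competing orbit $x$, only upper bounds on matrix products were used. This is why $x$ need not be hyperbolic. We now put $b=\chi/5$ and finish the proof of proposition 1.

*Algebraic maps:* Here (10) is a polynomial. Write $\wedge^k(B^+B^-)$ as the product of the matrices $\wedge^kB_t$. Each $x_t$ then occurs in a bounded number of factors of bounded degree. Moreover, by the ergodic theorem, w.h.p.

$$\|p\|_1\le Z^{-1}\prod_{t=-L}^{L-1}CR(a_t)^{d+1}\le e^{CL}.$$

Lemma 6 gives (8) for large $L$. This completes part (a).

*Analytic maps:* For some $\varrho>1$, the map $T$ extends holomorphically to a neighbourhood of $E^d$, where $E$ is the closed Bernstein ellipse with foci $\pm1$ and parameter $\varrho$. Since $E^d$ is convex, (10) is holomorphic on $E^n$, where $n=d(2L+1)$. W.h.p. it is bounded there by $e^{CL}$.

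By Cauchy's estimate, its Chebyshev coefficient of index $\alpha$ is at most $2^ne^{CL}\varrho^{-|\alpha|}$. Truncation at total degree $s$ therefore causes an error on the cube of at most

$$2^ne^{CL}\varrho^{-s/2}(1-\varrho^{-1/2})^{-n}.$$

This is less than $e^{-\chi L}$ when $s$ is a large multiple of $L$. The Chebyshev polynomial of degree $i$ has $\|\cdot\|_1\le3^i$, so the truncation has size $O(L)$. After division by its value at $a$, it satisfies (8). This proves part (b).

*Maps of class $C^2$:* Fix $0<\varepsilon<1/2$, and consider the tube of orbit segments with $\max_t|u_t|\le e^{-\varepsilon L}$. We show that w.h.p. every segment in the tube has $|u_0|<e^{-bL}$. Statements of this kind are familiar from Pesin theory (Barreira & Pesin 2007). By lemma 6, it is enough to show that (10) is at least $1/2$ in the tube.

Put $\tilde B_t=\wedge^kB_t$ and $\tilde J_t=\wedge^kJ(a_t)$. In the tube, $\|\tilde B_t-\tilde J_t\|\le Ce^{-\varepsilon L}$, and any fixed power of $\prod_tw(x_t,a_t)$ tends uniformly to $1$. We have

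$$\tilde B_{L-1}\cdots\tilde B_{-L}-\tilde J_{L-1}\cdots\tilde J_{-L}=\sum_{t=-L}^{L-1}\tilde J_{L-1}\cdots\tilde J_{t+1}(\tilde B_t-\tilde J_t)\tilde B_{t-1}\cdots\tilde B_{-L}. \tag{12}$$

Let $\eta=\varepsilon/5$. By lemma 4, $\sup_ne^{-(S_k+\eta)n}\Theta^k_{\nu',n}(X_0)$ is almost surely finite for some $\nu'$. So is $\sup_ne^{-(S_k+\eta)n}\|\wedge^kJ_n(X_{-n})\|$, by the subadditive ergodic theorem in reversed time. By stationarity, w.h.p. we therefore have, for all $t$ and throughout the tube,

$$\|\tilde B_{t-1}\cdots\tilde B_{-L}\|\le Le^{(S_k+\eta)(L+t)},\qquad\|\tilde J_{L-1}\cdots\tilde J_{t+1}\|\le Le^{(S_k+\eta)(L-t)}.$$

Also $Z\ge e^{2(S_k-\eta)L}$ w.h.p. The norm of (12), divided by $Z$, is thus at most $CL^3e^{-\varepsilon L/5}$. So (10) tends uniformly to $1$ in the tube, as required.

Now take the polynomial

$$P(x)=\prod_{|t|\le L}w(x_t,a_t)^{D},\qquad D=\lceil e^{3\varepsilon L}\rceil .$$

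Outside the tube, $P\le\exp(-e^{\varepsilon L}/4d)$, which gives (5). If all $|u_t|\le e^{-L}$, then $P\ge1-(2L+1)De^{-2L}$, which gives (6) with $b'=1$. The size of $P$ is at most $e^{4\varepsilon L}$ for large $L$. Since $\varepsilon$ was arbitrary, this proves part (c) and completes the proof of proposition 1.

*Links to input–output systems:* Suppose that $T$ is Lipschitz and falls under case (a), and that its orbit drives a second system $U_{t+1}=F(X_t,U_t)$ with states in a cube. Let $F$ be Lipschitz, and a contraction with ratio $\lambda<1$ in its second argument. The stationary solution is a function of the past inputs, so the joint process is ergodic. Suppose that the pair $(X_t,U_t)$ is measured with noise as in §2.

Take a peak for the input, centred at time $-i$, where $i=\lfloor cL\rfloor$. If two inputs are within $e^{-bL}$ at that time, the joint states at time $0$ are within $C^ie^{-bL}+C\lambda^i$. For small $c$, the same polynomial is therefore a peak for the joint system on $[-2L,2L]$, with a smaller $b$. By lemmas 1–3, the unknown state equation $F$ is learned at a polynomial rate, in the sense of theorem 1.

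### 3.3 *A smooth system with no polynomial rate*

We now show that (E1) cannot be dropped from case (a), and that case (c) cannot be improved to a polynomial rate.

**Theorem 2.** *There are a $C^\infty$ map $T$ in dimension one and an ergodic measure $\mu$ with a positive exponent that have the following property. Let $\xi_t$ and $\zeta_t$ be centred Gaussian variables with positive variances. For every sequence of estimators, even one that knows $T$ and $\mu$, there is a Lipschitz $f:\mathcal X\to[-1,1]$ with*

$$\limsup_{m\to\infty}\ \Pr\big\{|\hat f(X_{m+1})-f(X_{m+1})|>\exp[-(\log\log m)^7]\big\}\ge\tfrac12 .$$

*Proof.* We first build the system. For $n\ge1$ put $\delta_n=4^{-n-2}$. The *intervals of level $n$* are

$$I_{n,j}=c_n+3\delta_nj+[0,\delta_n],\qquad 0\le j\le2^n.$$

Since $\sum_n3\delta_n(2^n+1)=1/4$, we can choose the $c_n$ so that the open concentric triples of all these intervals are disjoint and lie in $[1/2,3/4]$.

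Let $\psi$ be smooth and supported in $(-1,2)$, with $\psi(u)=u$ on $[0,1]$. On $[1/2,1]$ put

$$T(x)=\sum_{n,j}4^{-n^2}\psi\big((x-c_n-3\delta_nj)/\delta_n\big).$$

The series converges in every $C^k$ norm. Put $T(x)=4x$ on $[0,1/4]$, and extend $T$ smoothly elsewhere. Then $T^{n^2+1}$ maps $I_{n,j}$ affinely onto $[0,1]$. Let $\mathcal X$ be the set of points whose orbits stay in $[0,1/4]\cup\bigcup I_{n,j}$.

Take iid pairs $(n_i,j_i)$, with $\Pr\{n_i=n\}$ proportional to $n^{-4}$ and with $j_i\sim\mathrm{Bin}(2^{n_i},1/2)$ given $n_i$. The equations

$$z_i=c_{n_i}+3\delta_{n_i}j_i+\delta_{n_i}z_{i+1} \tag{13}$$

define the successive returns of an orbit to $[1/2,3/4]$. The return time $n_i^2+1$ is integrable. Spreading the law of $z_0$ along the excursions therefore gives an ergodic invariant probability measure $\mu$. Its exponent is $E\log(1/\delta_{n_0})/E(n_0^2+1)>0$. In the stationary process, the indices $j_i$ are independent binomial variables, given the times and levels of all visits.

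Next we build the target. Let $g_n$ be a $\delta_n^{-1}$-Lipschitz function, bounded by $1$, that equals $(-1)^j$ on $I_{n,j}$ and vanishes outside the triples of level $n$. On $\mathcal X$ put

$$f_n=e^{-n^6}\sum_{t=0}^{n^5-1}3^{-t}\,g_n\circ T^t,\qquad f=\sum_n\theta_nf_n,$$

where the $\theta_n$ are independent fair signs. The Lipschitz constant of $f_n$ is at most $e^{-n^6+Cn^5}$. So $f$ is Lipschitz, and $|f|\le1$.

If the orbit of $x$ visits level $n$ before time $n^5$, then $|f_n(x)|\ge e^{-n^6}3^{-n^5}$. The set of such $x$ has measure tending to one. Indeed, by the law of large numbers, the first $cn^5$ returns occur before that time w.h.p., and each has level $n$ with probability of order $n^{-4}$.

Now fix a large $n$, and put $N=2^n$ and $m=2^{N/2}$. We show that the data say almost nothing about $\theta_n$. Condition on the other signs, on the times and levels of all visits, and on all indices except those of the level-$n$ visits during $[1,m]$. This fixes $X_{m+1}$. For each of the at most $m$ remaining indices, put $\pi_i=\theta_n(-1)^{j_i}$. The vector $\pi$ is uniform under either value of $\theta_n$.

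The vector $(f(X_t))_{1\le t\le m}$ is a function of $\pi$, apart from the terms due to level-$n$ visits after time $m$. Those terms have Euclidean norm at most $e^{-n^6}$. Since the output noise is Gaussian, deleting them changes the law of the data by $o(1)$ in total variation.

It remains to compare the laws of $(Y_1,\dots,Y_m)$ given $\pi$. Changing $\theta_n$ reverses the parity on which each $j_i$ is conditioned. By (13), the vector $(X_1,\dots,X_m)$ is affine in the indices. Raising one index by $1$ shifts it by a fixed vector $v$. The shift is $3\delta_n$ at the visit itself, it is zero afterwards, and summing the geometric contributions at earlier times gives $|v|\le5\delta_n\le N^{-2}$.

Let $\varphi$ be the density of $(\xi_1,\dots,\xi_m)$. With the other indices fixed, reversing one parity changes the law by

$$2^{-N}\Big\|\sum_{j}(-1)^j\binom Nj\varphi(\cdot-jv)\Big\|_{L^1}\le2^{-N}\|\partial_v^N\varphi\|_{L^1}\le2^{-N}(|v|/\sigma)^N\sqrt{N!}\le2^{-N}$$

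in total variation. Reversing all of them, one at a time, costs at most $m2^{-N}=o(1)$.

The two signs thus give asymptotically indistinguishable data, while the two values of $f(X_{m+1})$ differ by $2|f_n(X_{m+1})|$. Averaged over the signs, any estimator therefore errs by at least $e^{-n^6}3^{-n^5}$ with probability at least $1/2-o(1)$. Since $\log\log m\sim n\log2$, this error exceeds $\exp[-(\log\log m)^7]$ for large $n$. The reverse Fatou lemma now gives one sequence of signs for which the assertion holds. ■

## 4. Conclusions and future directions

We have shown that non-zero Lyapunov exponents remove the logarithmic barrier that Gaussian measurement noise places on learning, for every $C^2$ system. For expanding systems of finite type, and for algebraic maps with a hyperbolic measure, the rate is polynomial under any noise with known finite moments.

The procedure is the same in all cases. We estimate moments of short windows of the orbit, choose a weight by minimizing its spread plus a complexity penalty, and average the outputs with that weight. The minimum value is observable, and it controls the error. Our results leave the following questions unanswered.

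*Smooth maps with exponents of both signs:* For a general smooth perturbation of a Hénon attractor with a hyperbolic measure, we obtain only the rate in theorem 1(c). Theorem 2 suggests that a polynomial rate requires a bound on the flatness of tangencies. It would be useful to find the right analogue of (E1).

*Mean-square error and the best exponent:* Our bounds hold in probability, for each fixed system. Bounds on the mean-square error would require quantitative control of the exceptional sets in lemma 4. We have not tried to optimize $c$, and the sample sizes that our constants require are very large.

*Unknown noise:* The estimator uses the moments of the measurement noise. We have not shown that, for non-uniformly hyperbolic systems, these moments can be learned from the same orbit.
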